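# From Uniqueness to Noise Amplification in Bilinear Mixture Matrix Factorization: Sharp Exponents for Generic Weakly Nonlinear Mixtures and Bounded Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear Mixture Matrix Factorization (BMMF) separates sources without independence, sparsity or nonnegativity: Deville proved that the second-order terms alone can make the factorization essentially unique. In applications these terms are small, and without them uniqueness is lost. We determine how fast it is lost. Consider $M\ge6$ sources whose products of orders one to four are linearly independent, $P>M$ observations, generic mixing coefficients, and second-order terms of small size $\varepsilon$. Among factorizations with bounded factors and second-order coefficients $O(\varepsilon)$, a misfit $\eta$ causes a worst-case source error of exact order $\min(1,\eta/\varepsilon^k)$. The exponent is $k=1$ for $P\ge2M$, $k=2$ for $M+3\le P\le2M-2$, and $k=3$ for $P=M+1$ or $M+2$. We also settle the borderline case $P=2M-1$, where the error can jump. In this setting, $2M$ observations make BMMF robust to neglected terms of size $\varepsilon^2$, whereas $2M-2$ do not. For bounded, well-spread sources in Gaussian noise of known variance $\sigma^2\le1$, with $\varepsilon$ known and $P\ne2M-1$, the number of samples needed to identify the linear mixing matrix is of order $\sigma^2\varepsilon^{-2k}$ as $\varepsilon\to0$.

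**Keywords:** nonlinear blind source separation, bilinear mixtures, matrix factorization, conditioning, weak nonlinearity, sample complexity

## 1. Introduction

Blind source separation estimates unknown signals from observed mixtures of them. When the mixing is linear, fitting the data is not enough, because every invertible recombination of the sources fits equally well. A hypothesis such as independence, sparsity or nonnegativity must be added.

Deville [6] showed that bilinear mixtures, which also contain the products of two different sources, behave differently. Suppose that $P\ge M(M+1)/2$ observations of $M$ sources have maximal rank, and that certain products of up to four sources are linearly independent. Then every exact Bilinear Mixture Matrix Factorization (BMMF) returns the sources up to scale and permutation. That analysis leaves conditioning aside. The guarantees with noise obtained later by Kervazo, Gillis and Dobigeon [10] require nonnegative mixing coefficients and a pure observation of each source. Further related work is described in Appendix A.

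The second-order terms are usually small. In remote sensing they represent double reflections [12], and in the tests of [6] their coefficients are at most $0.2$, whereas the linear ones sum to one. If their size is $\varepsilon$, Deville's theorem applies for every $\varepsilon>0$, and uniqueness fails at $\varepsilon=0$. We therefore ask: *how quickly does the benefit of nonlinearity fade as $\varepsilon\to0$, and how does this depend on the number of observations?*

One may expect errors in the data to be amplified by $1/\varepsilon$. This holds only with enough observations. For $M\ge6$, generic mixing coefficients, linearly independent source products up to order four, and candidate factorizations that are bounded and weakly nonlinear, the worst-case amplification is as follows.

| Number of observations | Amplification |
|---|---|
| $P\ge 2M$ | $\varepsilon^{-1}$ |
| $P=2M-1$ | $\varepsilon^{-1}$ or $\varepsilon^{-2}$, always the latter for odd $M$ |
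| $M+3\le P\le 2M-2$ | $\varepsilon^{-2}$ |
| $P=M+1$ or $P=M+2$ | $\varepsilon^{-3}$ |

The explanation is geometric. The observed vectors lie on a nearly flat $M$-dimensional manifold, whose Taylor term of degree $d$ has size $\varepsilon^{d-1}$. We find the first degree at which these terms determine the mixture. The main difficulty is to prove that degree four always suffices, against distant candidates as well as nearby ones.

Sections 2 and 3 define the model and the separation principle. Section 4 proves the above table. Section 5 derives its consequences for model errors and random noise. Section 6 removes the bounds on the candidates when there are as many observations as in [6]. Section 7 concludes.

## 2. Weakly bilinear mixing model

For $s\in\mathbb R^M$, let $p(s)$ be the vector of products $s_js_l$ with $j<l$. The observations are

$$x(n)=As(n)+\varepsilon Bp(s(n))\in\mathbb R^P,\qquad n=1,\dots,N. \tag{1}$$

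Let $S$ and $X$ be the matrices with columns $s(n)$ and $x(n)$. Applying $p$ column by column gives $X=AS+\varepsilon Bp(S)$. The real matrices $A,B,S$ are fixed and $\varepsilon>0$ is small. We write $\theta=(A,B)$ and $r=P-M$. Except in Section 6, we assume $M\ge4$ and $r\ge1$.

## 3. Separating structure and separation principle

As in [6], the separating structure is a copy $(\check A,\check B,\check S)$ of the mixing model, adapted to fit the data. Such a candidate is *admissible* if $\|\check A\|$, $\|\check B\|$ and all $|\check s(n)|$ are at most $K$. Here $K$ is any sufficiently large fixed constant. The second-order coefficients $\varepsilon\check B$ of an admissible candidate are thus $O(\varepsilon)$, but the candidate need not be close to the actual factorization.

Its misfit and its source error are

$$J=\|X-\check A\check S-\varepsilon\check Bp(\check S)\|_F,\qquad E=\min_{\Lambda,\Pi}\frac{\|S-\Lambda\Pi\check S\|_F}{\|S\|_F}\le1,$$

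where $\Lambda$ is diagonal and $\Pi$ is a permutation matrix. The accuracy of the separation principle is measured by

$$\omega(\varepsilon,\eta)=\sup\{E:\ \text{the candidate is admissible and }J\le\eta\}.$$

This quantity does not depend on any algorithm. We will describe it with the exponent

$$k=\begin{cases}1&\text{if } r\ge M,\\ 2&\text{if } 3\le r\le M-1,\\ 3&\text{if } r=1\text{ or }2.\end{cases} \tag{2}$$

## 4. Stability of decomposition

### 4.1. Notations

We write $a\lesssim b$ or $a=O(b)$ for a bound whose constant is independent of $\varepsilon$, $\eta$ and the candidate, and $a\asymp b$ for bounds in both directions. All such statements are for sufficiently small $\varepsilon$.

A *quadratic map* $F$ has quadratic forms as its components. Its symmetric bilinear version is $F(\cdot,\cdot)$, so that $F(y)=F(y,y)$. It is *hollow* if $F(e_j)=0$ for all standard basis vectors $e_j$, that is, if the matrices of its components have zero diagonals.

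Split $x$ into its first $M$ entries $y$ and its last $r$ entries $z$. Split $A$ accordingly into blocks $T,A_2$, and $B$ into $B_1,B_2$. When $T$ is invertible, set

$$u=Ts,\quad \alpha=A_2T^{-1},\quad H(u)=B_1p(T^{-1}u),\quad Q(u)=(B_2-\alpha B_1)p(T^{-1}u).$$

Model (1) becomes

$$y=u+\varepsilon H(u),\qquad z=\alpha y+\varepsilon Q(u). \tag{3}$$

The columns $t_j$ of $T$ satisfy

$$Q(t_j)=0,\qquad H(t_j)=0,\qquad j=1,\dots,M. \tag{4}$$

Conversely, each $(T,\alpha,Q,H)$ with $T$ invertible and satisfying (4) comes from exactly one $\theta$.

The corresponding objects for a candidate carry a check, and we put

$$\Delta=\|\check Q-Q\|+\|\check H-H\|.$$

For two matrices with $M$ nonzero columns, $d(\cdot,\cdot)$ is the largest angle between corresponding column lines, minimized over all matchings of the columns. Finally, $\Theta$ denotes a fixed compact set of parameters with invertible $T$, containing a neighbourhood of $\theta$.

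### 4.2. Assumptions

**Assumption 1.** *The row vectors obtained by evaluating the monomials of degrees one to four at $s(1),\dots,s(N)$ are linearly independent.*

This is Assumption 3 of [6], with the monomials $s_j^3$, $s_j^3s_l$ and $s_j^4$ added.

**Assumption 2.** *The parameter $\theta$ is generic: it lies outside a proper algebraic subset that depends only on $M$ and $P$.*

This subset contains $\{\det T=0\}$ and the exceptional sets in the lemmas below. In their proofs, we use the basis $t_1,\dots,t_M$ for $u$ and $y$. Then $T=I$, and $(Q,H)$ is a generic pair of hollow maps.

### 4.3. Expansion of the data manifold

**Lemma 1.** *For parameters in $\Theta$ and bounded $u$ and $y$, system (3) is equivalent to $u=\psi(y)$, $z=G(y)$, where $\psi$ and $G$ are uniformly Lipschitz. For every fixed $m\ge1$,*

$$G(y)=\alpha y+\sum_{d=2}^m\varepsilon^{d-1}G_d(y)+R_m(y). \tag{5}$$

*Here $G_d$ is homogeneous of degree $d$ and depends polynomially on $(Q,H)$, and*

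$$|R_m|\lesssim\varepsilon^m,\qquad |\check R_m-R_m|\lesssim\varepsilon^m\Delta,\qquad|\check\psi-\psi|\lesssim\varepsilon\Delta. \tag{6}$$

*The first terms are*

$$G_2=Q,\qquad G_3=-2Q(y,H(y)),\qquad G_4=Q(H(y))+4Q\big(y,H(y,H(y))\big). \tag{7}$$

*Proof.* Fix a large radius $\rho$. For $|y|\le\rho$ and small $\varepsilon$, the map $u\mapsto y-\varepsilon H(u)$ sends the ball $|u|\le2\rho$ into itself with Lipschitz constant at most $1/2$. This defines $\psi$, and gives the Lipschitz bounds and the last estimate in (6).

Let $\Psi$ be the local inverse of $w\mapsto w+H(w)$ at $0$. It is analytic in $(w,H)$, on a neighbourhood of $w=0$ that is uniform for bounded $H$, and

$$\Psi(w)=w-H(w)+2H(w,H(w))+O(|w|^4).$$

We have $G(y)=\alpha y+\varepsilon^{-1}Q(\Psi(\varepsilon y))$. The remaining claims follow from Taylor's formula in $w$, applied to $Q(\Psi(w))$ and to its derivative with respect to $(Q,H)$. ∎

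### 4.4. Information carried by the terms of degrees two to four

**Lemma 2.** *Let $\Xi$ be a generic real hollow map with $m\ge M-1$ components.*

*(a) The kernel of $\Xi(e_j,\cdot)$ is spanned by $e_j$.*

*(b) If $m\ge M$, then $\Xi$ vanishes only on the coordinate axes.*

*(c) If $m=M-1$ and $M$ is odd, then $\Xi$ has a real zero outside these axes.*

*Proof.* The matrix of $\Xi(e_j,\cdot)$ has a zero $j$th column and is otherwise arbitrary. This gives (a).

For $v$ outside the axes, $\Xi(v)=0$ imposes $m$ independent linear conditions on $\Xi$. The point $[v]$ ranges over an open subset of the complex projective space $\mathbb P^{M-1}$, so a dimension count gives (b).

If $m=M-1$, the same count and Sard's theorem show that the zeros outside the axes are isolated and simple. So are the axes, by (a). By Bézout's theorem there are $2^{M-1}-M$ other projective zeros. When this number is odd, one of them is fixed by conjugation. ∎

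**Lemma 3.** *For $0\ne v\in\mathbb C^M$, let $V_v$ be the space of all $\Gamma v$, with $\Gamma$ complex symmetric with zero diagonal. The annihilator $W_v$ of $V_v$ is*

- *zero, if $v$ has at least three nonzero entries;*
- *spanned by $v_je_j-v_le_l$, if the support of $v$ is $\{j,l\}$;*
- *spanned by $v$, if $v$ has one nonzero entry.*

*Proof.* The space $W_v$ is defined by $v_jw_l+v_lw_j=0$ for all $j\ne l$. The last two cases follow directly. The first follows from the identity, for distinct $i,j,l$,

$$v_i(v_jw_l+v_lw_j)+v_l(v_jw_i+v_iw_j)-v_j(v_iw_l+v_lw_i)=2v_iv_lw_j.\quad∎ \tag{8}$$

We use the following classical consequences of the exactness of the Buchsbaum–Rim and Eagon–Northcott complexes [8, Section A2.6]. Consider an $a\times M$ matrix over $\mathbb C[y_1,\dots,y_M]$, with $2\le a<M$, whose $i$th row consists of forms of degree $d_i\ge1$. Let $\mathcal I$ be the ideal of its maximal minors. If the projective zero set of $\mathcal I$ has dimension at most $a-2$, then:

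- **(F1)** every nonzero homogeneous vector in the kernel of the matrix has degree at least $d_1+\dots+d_a$;
- **(F2)** the ring $\mathbb C[y]/\mathcal I$ is Cohen–Macaulay of dimension $a-1$.

We say that a list of terms $G_d$ *determines* $(Q,H)$ if two conditions hold. First, no other pair of quadratic maps, hollow or not, gives the same list. Second, the differential of the list with respect to the pair is injective at $(Q,H)$.

**Lemma 4.** *Under Assumption 2, if $r\ge3$, then $(G_2,G_3)$ determines $(Q,H)$.*

*Proof.* By (7), it suffices to show that a quadratic map $D$ with $Q(y,D(y))\equiv0$ is zero. Let $Q_1,Q_2,Q_3$ be the matrices of three components of $Q$.

If $v$ has at least three nonzero entries, the vectors $Q_iv$ take arbitrary values as $Q$ varies, by Lemma 3. Their linear dependence is then a condition of codimension $M-2$. For generic $Q$, such points $[v]$ therefore form a set of dimension at most one. The points with at most two nonzero entries also form a set of dimension one. Thus (F1) applies to the matrix with rows $(Q_iy)^T$, whose kernel contains no nonzero vector of degree two. ∎

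**Lemma 5.** *Under Assumption 2, for every $r\ge1$, the list $(G_2,G_3,G_4)$ determines $(Q,H)$.*

*Proof.* See Appendix B. ∎

The difference between two expansions is measured by

$$\gamma=\|\check\alpha-\alpha\|+\sum_{d=2}^4\varepsilon^{d-1}\|\check G_d-G_d\|.$$

**Lemma 6.** *Under Assumption 2, every $\check\theta\in\Theta$ satisfies*

$$\Delta\lesssim\gamma/\varepsilon^3,\qquad \varepsilon\Delta+d(\check T,T)\lesssim\gamma/\varepsilon^k.$$

*The constants are uniform when $\theta$ varies in a small neighbourhood of a generic point.*

*Proof.* Suppose that a smooth map $\Phi$ has an injective differential at a point $a$ of a compact set, and that no other point of the set has the same image. Then $|b-a|\lesssim|\Phi(b)-\Phi(a)|$ on that set. This follows from the differential for $b$ near $a$, and from compactness for the other $b$. In the same way, a smooth map on a compact manifold, with an injective differential at each of its finitely many zeros, dominates the distance to its zero set.

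By Lemmas 5 and 4, the first principle gives $\Delta\lesssim\gamma/\varepsilon^3$ in all cases, and $\Delta\lesssim\gamma/\varepsilon^2$ if $r\ge3$. Moreover $\|\check Q-Q\|\le\gamma/\varepsilon$. Take $\Xi=Q$ if $r\ge M$, and $\Xi=(Q,H)$ otherwise. In each case of (2),

$$\varepsilon\Delta+\|\check\Xi-\Xi\|\lesssim\gamma/\varepsilon^k.$$

By (4), $|\Xi(\check t_j)|\lesssim\|\check\Xi-\Xi\|$. Apply the second principle to $\Xi$ on the unit sphere, using Lemma 2(a,b). Each column line of $\check T$ is then within an angle $O(\|\check\Xi-\Xi\|)$ of a column line of $T$. When this angle is small, distinct columns are matched with distinct columns, because $\check T$ and $\check T^{-1}$ are bounded. Otherwise the claim follows from $d\le\pi/2$.

Under a small change of $\theta$, the columns of $T$ remain zeros of $\Xi$, and the lower bounds obtained from the differentials and from compactness persist. This gives uniformity. ∎

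### 4.5. Ambiguities left by the terms of low degree

**Lemma 7.** *Under Assumption 2, consider one of the following cases:*

- *$\kappa=1$;*
- *$\kappa=2$ and $r\le M-2$;*
- *$\kappa=3$, and either $r=1$, or $r=2$ and $M\ge6$.*

*There is a smooth curve of real parameters $\theta_\delta$, with $\theta_0=\theta$, along which $\alpha$ and all $G_d$ with $2\le d\le\kappa$ are constant. Its derivative at $\delta=0$ is such that $T^{-1}\dot T$ is not diagonal.*

*Proof.* The rational map $\theta\mapsto(\alpha,G_2,\dots,G_\kappa)$ has constant rank near a generic point. Every vector in the kernel of its differential is therefore tangent to a curve in its fibre. It suffices to find such a vector with $\dot T$ not diagonal, in the basis where $T=I$. We take $\dot\alpha=0$. By (4), the tangent vectors are defined by

$$\dot Q(e_j)=-2Q(e_j,\dot t_j),\qquad\dot H(e_j)=-2H(e_j,\dot t_j). \tag{9}$$

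These equations can be solved for $\dot Q,\dot H$ whatever $\dot T$ is. This settles $\kappa=1$.

In the other cases, put $L_j=\ker Q(e_j,\cdot)$, which generically has dimension $M-r\ge2$. We may take $\dot Q=0$ whenever $\dot t_j\in L_j$ for all $j$. Choosing $\dot t_1\notin\mathbb Re_1$ settles $\kappa=2$.

For $\kappa=3$, we also need $\dot H$ to lie in the space $\mathcal Z$ of quadratic maps $D$ with $Q(y,D(y))\equiv0$. Define the linear map

$$\mathrm{ev}(D)=(D(e_1),\dots,D(e_M)),\qquad D\in\mathcal Z.$$

By Lemma 2(a) for $(Q,H)$, the space $H(e_j,L_j)$ has codimension $r+1$ in $\mathbb R^M$. Suppose that

$$\operatorname{rank}(\mathrm{ev})>(r+1)M. \tag{10}$$

Then some $\dot H\in\mathcal Z$ has $\mathrm{ev}(\dot H)\ne0$ and $\dot H(e_j)\in H(e_j,L_j)$ for all $j$. We solve (9) with $\dot t_j\in L_j$. Since $H(e_j,e_j)=0$, some $\dot t_j$ is not a multiple of $e_j$, as required. It remains to prove (10).

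*Case $r=1$.* Given $b\in L_j$, choose $a$ with $Q(a,e_j)=1$. The map

$$D(y)=y_j\big(Q(a,y)b-Q(b,y)a\big)$$

belongs to $\mathcal Z$, equals $b$ at $e_j$, and vanishes at the other basis vectors. The rank is therefore at least $M(M-1)>2M$.

*Case $r=2$.* Each alternating trilinear form $\Omega$ defines an element of $\mathcal Z$ by $w^TD(y)=\Omega(Q_1y,Q_2y,w)$. The rank is thus at least the dimension of the span of all $Q_1e_j\wedge Q_2e_j\wedge w$. This dimension is maximal for generic $Q$, so one example suffices.

Let $Q_1$ and $Q_2$ be the adjacency matrices of the $M$-cycle with weights $1$ and $j$, respectively, on the edge $\{j,j+1\}$. Indices are taken modulo $M$. Then $Q_1e_j\wedge Q_2e_j$ is a nonzero multiple of $e_{j-1}\wedge e_{j+1}$. The dimension is the number of three-element sets that contain a pair $\{j-1,j+1\}$.

These pairs form a simple 2-regular graph. By inclusion–exclusion, the number is $M(M-2)-M+\tau$, where $\tau$ counts the triangles of this graph. It exceeds $3M$ for $M\ge7$. For $M=6$ we have $\tau=2$, which gives $20>18$. ∎

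**Lemma 8.** *Take $\check\theta=\theta_\delta$ from Lemma 7, with $\delta>0$ small, and set $\check s(n)=\check T^{-1}\check\psi(y(n))$. Uniformly for bounded $s(n)$,*

$$|\check x(n)-x(n)|\lesssim\delta\varepsilon^\kappa,\qquad|\check s(n)-s(n)|\lesssim\delta,\qquad d(\check A,A)\asymp\delta.$$

*Under Assumption 1, we also have $E\gtrsim\delta$.*

*Proof.* We have $\Delta\lesssim\delta$, $\check y(n)=y(n)$ and $\check z(n)-z(n)=(\check R_\kappa-R_\kappa)(y(n))$. Hence (6) gives the first estimate, together with

$$\check s(n)=s(n)-\delta\,T^{-1}\dot Ts(n)+O(\delta^2+\varepsilon\delta).$$

Since $\check A=AT^{-1}\check T$ and $T^{-1}\dot T$ is not diagonal, $d(\check A,A)\asymp\delta$.

Choose a row $j$ of $T^{-1}\dot T$ with a nonzero off-diagonal entry. The rows of $S$ are independent. Row $j$ of $S$ therefore makes an angle $\gtrsim\delta$ with row $j$ of $\check S$, and an angle $\gtrsim1$ with the line spanned by any other row of $\check S$. Thus $E\gtrsim\delta$. ∎

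### 4.6. Noise amplification

**Theorem 1.** *Let $M\ge4$ and $P>M$, let Assumptions 1 and 2 hold, and let $k$ be given by (2). For all sufficiently small $\varepsilon$ and all $\eta\ge0$,*

$$\omega(\varepsilon,\eta)\lesssim\min(1,\eta/\varepsilon^k).$$

*Suppose in addition that $P\ne2M-1$, and that $M\ge6$ if $P=M+2$. Then*

$$\omega(\varepsilon,\eta)\asymp\min(1,\eta/\varepsilon^k).$$

*Proof.* We first show that every admissible candidate has $E\lesssim J/\varepsilon^k$. Since $E\le1$, we may assume $J\le\varepsilon$. Then $\check T\check S=TS+O(\varepsilon)$. As $TS$ has rank $M$ and $\check S$ is bounded, $\check T$ has a bounded inverse. Hence $\check\theta$ lies in a fixed compact set $\Theta$.

We have $z(n)=G(y(n))$ and $\check z(n)=\check G(\check y(n))$. Since $\check G$ is Lipschitz,

$$|\check G(y(n))-G(y(n))|\lesssim J.$$

By Assumption 1, the coefficients of a polynomial of degree at most four without constant term are controlled by its values at the points $Ts(n)$. This remains true, uniformly, at the points $y(n)=Ts(n)+O(\varepsilon)$. Equations (5) and (6) with $m=4$, followed by Lemma 6, give

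$$\gamma\lesssim J+\varepsilon^4\Delta\lesssim J+\varepsilon\gamma.$$

Thus $\gamma\lesssim J$.

By Lemma 1, $|\check u(n)-u(n)|\lesssim J+\varepsilon\Delta$. Also $\check T=T\Lambda\Pi+O(d(\check T,T))$ for some $\Lambda$ and $\Pi$. Since $u=Ts$ and $\check u=\check T\check s$, we obtain

$$E\lesssim J+\varepsilon\Delta+d(\check T,T). \tag{11}$$

Lemma 6 now gives $E\lesssim J/\varepsilon^k$.

For the lower bound, apply Lemma 8 with $\kappa=k$ and $\delta=c\min(1,\eta/\varepsilon^k)$, where $c$ is a small constant. The candidate is admissible, with $J\le\eta$ and $E\gtrsim\delta$. ∎

Theorem 1 is the main result. The lower bounds remain valid if the admissibility constraint is dropped, since this only adds candidates. The borderline case behaves as follows.

**Theorem 2.** *Let $M\ge4$ and $P=2M-1$, and let Assumptions 1 and 2 hold.*

*(a) If every real zero of $Q$ is a multiple of a column of $T$, then $\omega(\varepsilon,\eta)\asymp\min(1,\eta/\varepsilon)$.*

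*(b) Otherwise, there are constants $c,C>0$ such that $\omega(\varepsilon,\eta)\asymp\eta/\varepsilon$ for $\eta\le c\varepsilon^2$, and $\omega(\varepsilon,\eta)\asymp1$ for $\eta\ge C\varepsilon^2$.*

*Case (b) always occurs when $M$ is odd.*

*Proof.* Lemma 8 with $\kappa=1$ gives $\omega\gtrsim\min(1,\eta/\varepsilon)$. Since $r\ge3$, the preceding proofs give, for $J\le\varepsilon$,

$$\|\check Q-Q\|+\varepsilon\Delta\lesssim J/\varepsilon,\qquad d(\check T,T)\lesssim J/\varepsilon^2.$$

In case (a), Lemma 2(a) lets us take $\Xi=Q$ in the proof of Lemma 6. The same choice is valid in case (b) if $J\le c\varepsilon^2$, because the column lines of $\check T$ then lie in small neighbourhoods of those of $T$, where $Q$ has no other zero. In both situations $d(\check T,T)\lesssim J/\varepsilon$, and (11) gives the upper bound.

In case (b), replace a column of $T$ by another real zero of $Q$, choosing the column so that the resulting matrix $\check T$ is invertible. Take $\check\alpha=\alpha$, $\check Q=Q$, $\check H=0$ and $\check s(n)=\check T^{-1}y(n)$. This candidate is admissible for large $K$, and $J\lesssim\varepsilon^2$ by (6). Moreover $\check S=\check T^{-1}TS+O(\varepsilon)$, where $\check T^{-1}T$ is not of the form $\Lambda\Pi$. Hence $E\gtrsim1$. The last assertion is Lemma 2(c). ∎

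In case (b), the error jumps from order $\varepsilon$ to order one when the misfit crosses the scale $\varepsilon^2$. A linearized sensitivity analysis would miss this jump.

## 5. Consequences for separation criteria

### 5.1. Least squares with neglected higher-order terms

A bilinear model usually truncates a series. If double reflections have size $\varepsilon$, the neglected triple reflections are expected to have size $\varepsilon^2$. Such an error is present even with perfect sensors.

**Theorem 3.** *Let $M\ge4$, let Assumptions 1 and 2 hold, and let the data be $X+\varepsilon^2Y$, with $\|Y\|_F\le1$ and $\varepsilon$ small.*

*(a) If $P\ge2M$, every minimizer of the Frobenius misfit over admissible candidates has $E\lesssim\varepsilon$.*

*(b) If $M<P\le2M-2$, there is a $Y$ for which the data have an exact admissible factorization with $E\gtrsim1$. Up to $O(\varepsilon)$, the entries of column $n$ of this $Y$ are fixed cubic forms in $s(n)$.*

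*Proof.* In (a), the actual factorization fits the data within $\varepsilon^2$. A minimizer thus has $J\le2\varepsilon^2$, and Theorem 1 applies.

For (b), take the candidate of Lemma 8 with $\kappa=2$ and a small fixed $\delta$, and put $Y=(\check X-X)/\varepsilon^2$. By (5), column $n$ of $Y$ is $\big(0,(\check G_3-G_3)(Ts(n))\big)+O(\varepsilon)$. ∎

### 5.2. A moment criterion for Gaussian noise

We now let $N$ vary and observe $x(n)+\sigma\xi(n)$, where the $\xi(n)$ are independent standard Gaussian vectors. The values of $\varepsilon$ and $\sigma\in(0,1]$ are known.

The sources are unknown and deterministic. Let $\mu(s)$ list the monomials of degrees one to four. Assumption 1 is replaced by the condition $S\in\mathcal S_N(K)$, which means

$$|s(n)|\le K\ \text{ for all }n,\qquad\frac1N\sum_n\mu(s(n))\mu(s(n))^T\succeq K^{-1}I.$$

Fix a small neighbourhood $\mathcal U$ of a generic parameter. The minimax error for the linear mixing matrix is

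$$\mathcal R=\inf_{\hat A}\ \sup_{\theta\in\mathcal U,\ S\in\mathcal S_N(K)}\mathbb E\,d(\hat A,A).$$

**Theorem 4.** *Let $(M,P)$ be as in the second part of Theorem 1, and fix an integer $m\ge4$. For small $\varepsilon$, and all $N$ such that $\mathcal S_N(K/2)$ is nonempty,*

$$\min\Big(1,\frac{\sigma}{\varepsilon^k\sqrt N}\Big)\ \lesssim\ \mathcal R\ \lesssim\ \frac{\sigma}{\varepsilon^k\sqrt N}+\varepsilon^{m-k}.$$

*The constants do not depend on $N$, $\sigma$ or $\varepsilon$.*

*Proof.* For the lower bound, take $S\in\mathcal S_N(K/2)$ and apply Lemma 8 with $\kappa=k$ and $\delta=c\min(1,\sigma\varepsilon^{-k}N^{-1/2})$. For small $c$, we have $\check\theta\in\mathcal U$ and $\check S\in\mathcal S_N(K)$. The Kullback–Leibler divergence between the two laws of the data is

$$\frac{J^2}{2\sigma^2}\lesssim\frac{N\delta^2\varepsilon^{2k}}{\sigma^2},$$

so it is at most $1/2$ for small $c$. By Pinsker's inequality and Le Cam's two-point argument [15], every estimator has an expected error of at least $d(\check A,A)/4\gtrsim\delta$ under one of the two laws.

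For the upper bound, take $\Theta\supset\mathcal U$, and let $G^{[m]}$ be (5) without its remainder. Put

$$\mathcal M(\check\theta)=\frac1N\sum_n\big(z(n)-\check G^{[m]}(y(n))\big)\mu(y(n))^T.$$

Its entries are linear combinations, with bounded coefficients, of empirical moments of the noiseless $x(n)$ of degree at most $m+4$.

The Hermite polynomials satisfy $\mathbb E\,\sigma^a\mathrm{He}_a((x_i+\sigma\xi_i)/\sigma)=x_i^a$. Their products therefore estimate each moment without bias, with variance $O(\sigma^2/N)$. Substituting these estimates gives a function $\hat{\mathcal M}$ such that

$$\zeta=\sup_\Theta\|\hat{\mathcal M}-\mathcal M\|\quad\text{satisfies}\quad\mathbb E\zeta\lesssim\sigma/\sqrt N.$$

Let $\check\theta$ minimize $\|\hat{\mathcal M}\|$ over $\Theta$. Since $\|\mathcal M(\theta)\|\lesssim\varepsilon^m$, we get $\|\mathcal M(\check\theta)-\mathcal M(\theta)\|\lesssim\zeta+\varepsilon^m$. The empirical Gram matrix of the $\mu(y(n))$ is uniformly positive definite. The terms of degree above four in $\check G^{[m]}-G^{[m]}$ are $O(\varepsilon^4\Delta)$. Hence

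$$\gamma\lesssim\zeta+\varepsilon^m+\varepsilon^4\Delta,$$

and the last term is absorbed by Lemma 6. Since $A$ has the blocks $T$ and $\alpha T$, the same lemma gives

$$d(\check A,A)\lesssim d(\check T,T)+\|\check\alpha-\alpha\|\lesssim(\zeta+\varepsilon^m)/\varepsilon^k.\quad∎$$

For a small fixed accuracy and fixed $\sigma$, the required number of samples thus grows as $\varepsilon^{-2}$, $\varepsilon^{-4}$ or $\varepsilon^{-6}$, according to the number of observations.

## 6. Extension to unconstrained factorizations

Under the rank condition of [6], no bound on the candidates is needed. The next result also covers $M=2$ and $M=3$.

**Theorem 5.** *Let $M\ge2$, let $[A\ B]$ have full column rank, and let Assumption 1 hold. For $0<\varepsilon\le1$, every candidate, admissible or not, satisfies $E\lesssim J/\varepsilon$.*

*Proof.* Let $\mathcal W$ be the span of the rows of $S$ and $p(S)$, and define $\check{\mathcal W}$ likewise. The row space of $X$ is $\mathcal W$, and its nonzero singular values are $\gtrsim\varepsilon$. Each unit vector of $\mathcal W$ is therefore within $O(J/\varepsilon)$ of $\check{\mathcal W}$.

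We may assume that $J/\varepsilon$ is small. The two spaces then have the same dimension, so the estimate also holds with their roles exchanged. In particular, the rows of $\check S$ are nonzero. Normalize them to unit vectors $f_1,\dots,f_M$. Let $\Phi(f)$ list the projections on $\mathcal W^\perp$ of all $f_j$ and all element-wise products $f_jf_l$ with $j\ne l$. Then $|\Phi(f)|\lesssim J/\varepsilon$.

By the second principle in the proof of Lemma 6, it remains to examine the zeros of $\Phi$ on the product of spheres. Assumption 1 lets us compute with polynomials in the sources.

At a zero, the $f_j$ have no constant term and their products have degree at most two, so they are linear. Their products contain no squares, so their supports are disjoint. They are thus the sources up to scale and order, which is the conclusion of [6].

At such a zero, with $f_j$ proportional to $s_j$, a vector in the kernel of the differential satisfies $\dot f_j\in\mathcal W$ and $\dot f_jf_l+f_j\dot f_l\in\mathcal W$. Both $f_j\dot f_l$ and the elements of $\mathcal W$ have degree at most one in $s_l$. Hence $\dot f_j$ involves no $s_l$ with $l\ne j$. It is therefore a multiple of $f_j$, and is zero because it is tangent to the sphere. ∎

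## 7. Conclusion and future work

For generic weakly bilinear mixtures of $M\ge6$ sources satisfying Assumption 1, admissible factorizations amplify errors by $\varepsilon^{-1}$, $\varepsilon^{-2}$ or $\varepsilon^{-3}$. The best of these orders is reached with $2M$ observations, well below the $M(M+1)/2$ assumed in [6]. With at most $2M-2$ observations, terms of the size neglected by the bilinear model can already cause an error of order one.

Several questions remain. We have not determined the exponent for $(M,P)=(3,4)$, $(3,5)$, $(4,6)$ or $(5,7)$. We have not tracked the dependence of the constants on $M$, and we make no claim about the cost of minimizing the criteria of Section 5. It is also open whether the upper bounds hold for unconstrained candidates when $P<M(M+1)/2$.

## Appendix A. Related analyses and origin of the tools

The model, the separation principle and the use of source products up to order four come from Deville [5, 6]. The earlier paper [5] analyzes two sources and already raises the issue of conditioning.

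Domanov and De Lathauwer [7] give generic uniqueness conditions for structured factorizations with a mixing matrix of full column rank. Under a similar rank condition, polynomial mixtures determine their sources up to an affine map [1]. Chen et al. [3] learn polynomial transformations of rotation-invariant inputs, with a number of outputs at least quadratic in the number of inputs. To our knowledge, neither these works nor [10] give the exponents or thresholds obtained here.

The principle that the first identifying term of an expansion governs sample complexity is known from multireference alignment [14]. Balanov, Bendory and Edidin [2] develop it for general weak-signal models. They also distinguish local and global orders, a distinction that appears here in Theorem 2. Their models have a law free of unknowns at zero signal strength, whereas (1) still depends on $AS$ at $\varepsilon=0$. Our contribution is to determine these orders for bilinear mixtures and to derive matching bounds.

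Recovering $T$ from (4) is a joint zero-diagonalization problem [9]. The noise correction in Section 5.2 follows the idea of adjusted least squares [11]. In Appendix B, differentiating a hypothetical second solution follows the tangent-space approach to tensor identifiability [4]. Eigenvectors of polynomial maps are used for tensor decomposition in [13].

## Appendix B. Proof of Lemma 5

We work over $\mathbb C$ and use only the first component of $Q$. Its matrix $q$ has zero diagonal. Generically, $q$ is invertible and all its off-diagonal entries are nonzero. We fix such a $q$ and prove the result for generic hollow $H$. This suffices, because the exceptional pairs $(q,H)$ form a constructible set.

Write $\langle v,w\rangle=v^Tqw$. For a quadratic map $F:\mathbb C^M\to\mathbb C^M$, define the quadratic map $F^*$ by

$$\langle F^*(y),w\rangle=\langle y,F(y,w)\rangle.$$

**Step 1: the equations.** Since $G_2=Q$, any competing pair has the form $(Q,H+D)$. Equality of the terms $G_3$ gives $\langle y,D(y)\rangle\equiv0$. Differentiating this identity in $y$ gives $D^*=-D/2$.

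By (7), the first component of $G_4$ is $\langle H,H\rangle+4\langle H^*,H\rangle$. Replacing $H$ by $H+D$ changes it by $\langle4H^*-D,D\rangle$. We must therefore show that the polynomial identities

$$\langle y,D\rangle=0,\qquad\langle4H^*-D,D\rangle=0 \tag{B.1}$$

force $D=0$. For injectivity of the differential, we must show the same for

$$\langle y,D\rangle=0,\qquad\langle H^*,D\rangle=0. \tag{B.2}$$

**Step 2: eigenvectors of $H^*$.** We claim that, for generic hollow $H$:

(∗) Only finitely many points $[v]\in\mathbb P^{M-1}$ satisfy $H^*(v)\in\mathbb Cv$, and each has at least three nonzero entries.

We have $qH^*(v)=\Gamma v$, where $\Gamma$ is the matrix of the bilinear form $\langle v,H(\cdot,\cdot)\rangle$. As $H$ varies, $\Gamma$ ranges over all symmetric matrices with zero diagonal. Hence $qH^*(v)$ ranges over $V_v$, a space that contains $qv\ne0$. The condition $H^*(v)\in\mathbb Cv$ thus has codimension $\dim V_v-1$.

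By Lemma 3, this codimension is $M-1$ when $v$ has at least three nonzero entries. Generically, this leaves finitely many such points. It is $M-2\ge2$ on the one-dimensional set of the remaining points, which leaves none. This proves (∗).

By (∗), fact (F1) applies to the matrix with rows $(qy)^T$ and $(qH^*)^T$, of degrees one and two. Its kernel contains no nonzero vector of degree two. This settles (B.2).

**Step 3: differentiation of a second solution.** Suppose that (B.1) has a solution $D\ne0$ for a Zariski dense set of hollow $H$. An irreducible component of the variety of these pairs $(H,D)$ then dominates the space of hollow maps. By generic smoothness, it has a smooth point where the differential of the projection to $H$ is onto and (∗) holds.

Fix this point and put $F=2H^*-D$. Differentiating (B.1) shows that, for every hollow $\dot H$, some quadratic map $\dot D$ satisfies

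$$\langle y,\dot D\rangle=0,\qquad2\langle\dot H^*,D\rangle=-\langle F,\dot D\rangle. \tag{B.3}$$

Let $\mathcal I$ be the ideal generated by the cubic forms $y_iF_j-y_jF_i$. The relations among $y_1,\dots,y_M$ are generated by the Koszul relations. The first equation in (B.3) therefore gives $q\dot D=\Omega(y)y$, with $\Omega$ a skew-symmetric matrix of linear forms. Hence

$$\langle F,\dot D\rangle=F^T\Omega y\in\mathcal I.$$

Taking $\dot H(w)=2w_jw_l\,q^{-1}e_i$ in (B.3) now yields

$$y_i(y_jD_l+y_lD_j)\in\mathcal I\qquad\text{for all }i\text{ and all }j\ne l. \tag{B.4}$$

**Step 4: the zeros of $\mathcal I$.** Let $v\ne0$ be a zero of $\mathcal I$, so that $2H^*(v)-D(v)\in\mathbb Cv$. Since $qH^*(v)$ and $qv$ lie in $V_v$, so does $qD(v)$. By (B.4), $D(v)\in W_v$. Consequently $\langle D(v),D(v)\rangle=0$. We consider the three cases of Lemma 3.

- If $v$ has at least three nonzero entries, then $D(v)=0$.
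- If its support is $\{j,l\}$, then $D(v)=\lambda(v_je_j-v_le_l)$. We obtain $-2\lambda^2q_{jl}v_jv_l=0$, so $D(v)=0$.
- If it has one nonzero entry, then $D(v)\in\mathbb Cv$.

In each case $H^*(v)\in\mathbb Cv$. By (∗), the ideal $\mathcal I$ has finitely many projective zeros, and each has at least three nonzero entries.

**Step 5: conclusion.** By (B.4) and (8),

$$y_i^2y_lD_j\in\mathcal I\qquad\text{for distinct }i,j,l.$$

Fix $j$. At each projective zero of $\mathcal I$, some factor $y_i^2y_l$ of this form is nonzero. The ideal $(\mathcal I:D_j)$ therefore has no projective zero. By the Nullstellensatz, a power of $(y_1,\dots,y_M)$ annihilates the class of $D_j$ in $\mathbb C[y]/\mathcal I$.

By Step 4 and (F2), this ring is Cohen–Macaulay of dimension one. The ideal $(y_1,\dots,y_M)$ thus contains a non-zero-divisor of the ring, and so $D_j\in\mathcal I$. Since $D_j$ is quadratic and $\mathcal I$ is generated by cubic forms, $D_j=0$. This holds for every $j$, which contradicts $D\ne0$. ∎
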